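# On the Cost of Winner-Take-All at Finite Resolution

Claude

*Autonomous unpublished manuscript*

**Maass (2000) proved that a feedforward threshold circuit needs $\binom n2+n$ gates to compute winner-take-all on all of $\mathbb R^n$. His proof uses inputs that are arbitrarily close to a tie. This article determines the cost when the $n\ge3$ inputs lie in $[0,1]$ and an answer is required only if the winner leads by at least $2^{-b}$. With no restriction on depth or weights, the optimal number of gates is $\Theta(n\min\{n,b\})$ for every $b\ge1$. It is $(\frac12+o(1))nb$ if $b$ grows faster than $\log n$ and more slowly than $n$. It is exactly $\binom n2+1$ once $b$ exceeds a constant multiple of $n$.**

**When $b$ exceeds a constant multiple of $\log n$, the same three statements hold for circuits that may err on a $2^{-b}$ fraction of the unit cube. In that range the first and third also hold for circuits that are tested only on the finite set $\{0,1,\dots,2^b\}^n$.**

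## 1 Introduction

If a vector $x\in\mathbb R^n$ has a unique largest coordinate $x_i$, we call $i$ its winner. The winner-take-all function $\mathrm{WTA}_n$ maps such a vector to the $i$th unit vector $e_i\in\{0,1\}^n$. Analog VLSI approximates this function with $O(n)$ transistors (Lazzaro, Ryckebusch, Mahowald, & Mead, 1989).

Threshold circuits need far more components. A threshold gate outputs 1 if a real weighted sum of its arguments reaches a given threshold, and 0 otherwise. A threshold circuit is an acyclic network of such gates, each of which may read the circuit inputs and all earlier gates. Its size is the number of gates. Maass (2000, theorem 1) showed that for $n\ge3$ the smallest threshold circuit for $\mathrm{WTA}_n$ on $\mathbb R^n$ has size $\binom n2+n$.

This compares an approximate device with an exact one. The lower bound rests on perturbations whose size depends on the weights of the circuit, and Maass notes in his remark 1 that the proof does not cover finite input sets. It therefore leaves open how much of the cost remains when the threshold circuit is also allowed a finite resolution.

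We study three versions of this question. Throughout, $n\ge3$ and $b\ge1$ are integers, and logarithms have base 2.

- $S_{\rm gap}(n,b)$ is the least size of a threshold circuit that is correct on every $x\in[0,1]^n$ whose largest coordinate exceeds all others by at least $2^{-b}$.
- $S_{\rm avg}(n,b)$ is the least size of one that errs with probability at most $2^{-b}$ on a uniformly random $x\in[0,1]^n$.
- $S_{\rm int}(n,b)$ is the least size of one that is correct on every $x\in\{0,1,\dots,2^b\}^n$ that has a winner. Each integer arrives as a single value on a single wire.

The two largest of $n$ uniform variables differ by less than $\varepsilon$ with probability $1-(1-\varepsilon)^n\le n\varepsilon$. This fact and a rescaling give

$$S_{\rm avg}(n,b)\le S_{\rm gap}(n,b+\lceil\log n\rceil),\qquad S_{\rm int}(n,b)\le S_{\rm gap}(n,b).\tag{1.1}$$

Maass's theorem is the closest earlier result. We know of no earlier superlinear lower bound on any of the three quantities for $b=O(n)$. Khalife, Cheng, and Basu (2024) study exact representation by threshold networks. Kong, Chen, Langer, and Schmidt-Hieber (2025) bound the approximation power of such networks by counting constant pieces along a segment, but the winner changes at most $n-1$ times along a segment. For the related problem of finding the value of the maximum with ReLU networks, Safran, Reichman, and Valiant (2023) prove a quadratic lower bound for approximation in depth 3 with exponentially bounded weights. Safran (2026) proves superlinear bounds for exact computation in constant depth. Both papers use a graph on the input variables, as we do. Their depth restrictions are necessary, since ReLU networks of linear size compute the maximum.

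We keep Maass's plan of examining, for each pair of inputs, the region where that pair ties for first place. At finite resolution a pair need not have a gate of its own, because the circuit can instead extract digits of the inputs or of linear combinations of them. Our task is to show that such digits must also be paid for.

Section 2 determines the order of $S_{\rm gap}$ at every resolution, and its exact value at high resolution. Section 3 treats random inputs and finds the leading constant at intermediate resolution. Section 4 treats integer inputs.

## 2 An Optimal Lower Bound at Every Resolution

There are two natural circuits. The first is the bisection procedure familiar from auctions (Grigorieva, Herings, Müller, & Vermeulen, 2006). Whether some input reaches a given level can be tested with $n+1$ gates. After $b+1$ such tests the maximum is confined to an interval of length $2^{-b-1}$, and $n$ output gates compare the inputs with its lower endpoint. The size is $(n+1)(b+1)+n$.

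The second compares all pairs. Write $[\,\cdot\,]$ for the truth value of a statement. Use gates $c_{ij}=[x_i\ge x_j]$ for $j\ge i+2$, and output gates

$$o_i=\Big[x_i-x_{i+1}\ge2\sum_{j\ge i+2}(1-c_{ij})+2\sum_{j<i}o_j\Big]\quad(i<n),\qquad o_n=\Big[\sum_{j<n}o_j\le0\Big].$$

On $[0,1]^n$ this circuit marks the first position of the maximum. Its size is $\binom n2+1$.

**Theorem 1.** *For all $n\ge3$ and $b\ge1$,*

$$\frac{n\min\{n,b\}}{50}\le S_{\rm gap}(n,b)\le\min\Big\{(n+1)(b+1)+n,\ \binom n2+1\Big\}.$$

*Moreover, there is an absolute constant $K$ such that $S_{\rm gap}(n,b)=\binom n2+1$ whenever $b\ge Kn$.*

**Remark 1.** The condition $b\ge Kn$ is optimal apart from the value of $K$. For $b\le n/3$ and large $n$, bisection uses fewer than $\binom n2$ gates.

**Remark 2.** For $b\ge Kn$ the proof finds $\binom n2$ gates with nonzero weights on the circuit inputs. This recovers Maass's theorem. Indeed, an output gate with such weights would fire on a whole half-space of $\mathbb R^n$, whereas no winner's region contains a half-space. A circuit that is correct on $\mathbb R^n$ therefore has $n$ further gates.

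**Corollary 1.** *Suppose that a network of $m$ threshold gates, with arbitrary lateral and recurrent connections and a fixed initial state, computes $\mathrm{WTA}_n$ in $T$ synchronous steps on all inputs in $[0,1]^n$ whose winner leads by at least $2^{-b}$. Then $mT\ge n\min\{n,b\}/50$.*

**Proof of Theorem 1.** Step 1 builds a sequence of ellipsoids from the weights alone. Steps 2 and 3 show that these ellipsoids limit what any choice of thresholds can achieve, even near a tie. Step 4 derives a condition for each pair of inputs, and steps 5 and 6 count the gates needed to meet all these conditions.

The use of determinants and of a barrier matrix comes from cutting-plane methods (Vaidya, 1996). Controlling many linear constraints along a martingale is a technique from discrepancy theory (Lovett & Meka, 2015). We allow a general chain of subspaces in the definitions because section 4 needs it.

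**Step 1: Patterns and ellipsoids.** Order the gates topologically and discard the last one. Let $w_1,\dots,w_s\in\mathbb R^n$ be the input weight vectors of the remaining gates, omitting those that are zero. The corresponding gates compute functions of the form

$$g_t(x)=\big[w_t\cdot x\ge\theta_t(g_1(x),\dots,g_{t-1}(x))\big].$$

We call $(g_1(x),\dots,g_s(x))$ the *pattern* of $x$. It determines the values of all gates except the discarded one. A change of winner changes two output gates, so *two correctly processed inputs with different winners have different patterns*. In particular $s\ge1$. The circuit has size at least $s+1$.

The *slack* of gate $t$ at $x$ is

$$d_t(x)=|w_t\cdot x-\theta_t(g_1(x),\dots,g_{t-1}(x))|.$$

If $|w_t\cdot y|<d_t(x)$ for all $t$, then induction on $t$ shows that $x+y$ has the same pattern as $x$.

For a positive definite matrix $A$ and a subspace $V$, put

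$$|v|_A=(v^TAv)^{1/2},\qquad\|y\|_{A,V}=\max\{y\cdot v:\ v\in V,\ |v|_A\le1\}.$$

Let $\det_VA$ be the determinant of the compression of $A$ to $V$, with value 1 if $V=\{0\}$. Let $\Sigma_{A,V}$ be the inverse of this compression, extended by zero on $V^\perp$. Then $\|y\|_{A,V}^2=y^T\Sigma_{A,V}\,y$. The rank-one update formulas, duality, and Cramer's rule give

$$\det\nolimits_V(A+aww^T)=(1+a\|w\|_{A,V}^2)\det\nolimits_VA,\tag{2.1}$$

$$\|y\|_{A+aww^T,V}^2=\|y\|_{A,V}^2-\frac{a\,(y^T\Sigma_{A,V}\,w)^2}{1+a\|w\|_{A,V}^2},\tag{2.2}$$

$$\|y\|_{A,V\cap u^\perp}=\min_{c\in\mathbb R}\|y-cu\|_{A,V},\qquad|u_V|^2\det\nolimits_{V\cap u^\perp}A=\|u\|_{A,V}^2\det\nolimits_VA.\tag{2.3}$$

Here $a\ge0$, $|\cdot|$ is the Euclidean norm, and $u_V$ is the orthogonal projection of $u$ on $V$.

Fix $\kappa>0$ and a chain of subspaces $V_0\supseteq V_1\supseteq\dots\supseteq V_s$. Call $t$ *active* if $w_t$ is not orthogonal to $V_{t-1}$. Writing $\|\cdot\|_t=\|\cdot\|_{A_t,V_t}$, define

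$$A_0=I,\qquad A_t=A_{t-1}+a_tw_tw_t^T,\qquad a_t=\begin{cases}\kappa/\|w_t\|_{t-1}^2&\text{if $t$ is active,}\\0&\text{otherwise.}\end{cases}$$

The seminorms $\|\cdot\|_t$ decrease with $t$ and are bounded by $|\cdot|$. The *full chain* is the one with $V_t=\mathbb R^n$ for all $t$. For this chain every index is active, and $\det A_s=(1+\kappa)^s$.

**Step 2: A random walk that avoids the thresholds.** Consider the following game. A player starts at $X_0=0$. In round $t$ a deterministic opponent, who has seen all earlier moves, names a number $\theta'_t$. The player then moves to a point $X_t\in X_{t-1}+V_{t-1}$.

*For $\kappa=1152$ the player has a randomized strategy with the following properties. The final point $X_s$ lies in $(-1,1)^n$. For each active $t$, the points $X_t$ and $X_s$ lie strictly on the same side of the hyperplane $w_t\cdot x=\theta'_t$, and*

$$\mathbb E\,|w_t\cdot X_s-\theta'_t|^{-2}\le16a_t.\tag{2.4}$$

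The player keeps a list of *walls*. A wall is an affine function $\ell$ together with a *guard* $r>0$, and after every round the current position satisfies $\ell\ge r$. The initial walls are the $2n$ functions $1\pm x_i$, with guard $1/2$. Let

$$H=\sum_{\text{walls}}r^{-2}\,\nabla\ell\,\nabla\ell^T.$$

Initially $H=8I$.

In an inactive round nothing is changed. In an active round let $\sigma=\|w_t\|_{H,V_{t-1}}$, and take $z\in V_{t-1}$ with $|z|_H=1$ and $w_t\cdot z=\sigma$. The player does three things.

1. If $|w_t\cdot X_{t-1}-\theta'_t|<\sigma/12$, move by $z/6$ or $-z/6$ with equal probability. Otherwise stay. In either case $|w_t\cdot X_t-\theta'_t|\ge\sigma/12$.
2. Add the wall $\pm(w_t\cdot x-\theta'_t)$, with the sign that makes it positive at $X_t$ and with guard $\sigma/24$.
3. For each older wall with $\ell(X_t)<r$, replace $r$ by $r/3$.

Since $|z|_H=1$, the move changes an older wall by at most $r/6$. Hence $\ell\ge2r$ whenever a guard $r$ has just been set or reset, and the invariant $\ell\ge r$ is preserved. This proves all assertions except (2.4).

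Condition on the history up to a moment at which the guard of a wall $\ell$ is set to $r$. At that moment $\|\nabla\ell\|_{H,V}^2\le r^2$, where $V$ is the current subspace. By (2.2), the wall added in each later active round lowers this quantity by at least $(\nabla\ell\cdot z)^2/2$. Reducing guards and shrinking $V$ cannot raise it. So the sum of $(\nabla\ell\cdot z)^2$ over all later rounds is at most $2r^2$.

The later values of $\ell$ therefore form a martingale of total variance at most $r^2/18$. Another reset requires a drop of more than $r$. By Kolmogorov's maximal inequality this has probability at most $1/18$. Each reset multiplies $r^{-2}$ by 9, and $\sum_{k\ge0}(9/18)^k=2$. Thus a wall with initial guard $r_0$ satisfies $\mathbb E\,r^{-2}\le2\,\mathbb E\,r_0^{-2}$ at all later times.

We now show by induction that the wall added in round $t$ has $2\,\mathbb E\,r_0^{-2}\le16a_t$. The statement for earlier rounds gives $\mathbb EH\preceq16A_{t-1}$ at the start of round $t$. The quantity

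$$\sigma^{-2}=\min\{v^THv:\ v\in V_{t-1},\ w_t\cdot v=1\}$$

is concave and increasing in $H$. Jensen's inequality gives $\mathbb E\sigma^{-2}\le16a_t/\kappa$. Hence $2\,\mathbb E\,r_0^{-2}=1152\,\mathbb E\sigma^{-2}\le16a_t$, and (2.4) follows.

**Step 3: Restriction to a hyperplane.** The thresholds may depend on which pair of inputs is tied, so the player will have to walk inside a hyperplane. Let $\kappa$ be arbitrary. For a unit vector $u$, put

$$\delta_t(u)=\min_c\|u-cw_t\|_{t-1},\qquad h(u)=\min_{1\le t\le s}\delta_t(u)\le1.$$

Let $\bar A_t$ and $\bar a_t$ be obtained as in step 1 from the chain $\bar V_t=V_t\cap u^\perp$.

*If $h(u)\|u\|_s>0$, then the two chains have the same active indices, and*

$$\bar a_t\le a_t/h(u)^2\qquad\text{for all }t.\tag{2.5}$$

Compute the area of the parallelogram spanned by $u$ and $w_t$ in two ways. By (2.3),

$$\|u\|_{t-1}\,\|w_t\|_{A_{t-1},\bar V_{t-1}}=\|w_t\|_{t-1}\,\delta_t(u).\tag{2.6}$$

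This proves the assertion about active indices. Since $\bar V_t\subseteq V_t$, induction then gives $\bar a_t\ge a_t$ and $\bar A_t\succeq A_t$.

We claim that

$$\|u\|_t^2\ \frac{\det_{\bar V_t}\bar A_t}{\det_{\bar V_t}A_t}\le1.$$

This holds for $t=0$. To pass from $t-1$ to $t$, first update the matrices while keeping $V=V_{t-1}$ fixed. By (2.3), the expression equals $|u_V|^2\det_{V\cap u^\perp}\bar A/\det_VA$. Both determinants are multiplied by $1+\kappa$ if $t$ is active, and by 1 otherwise.

Next shrink the subspace. The seminorm of $u$ does not increase. The ratio of determinants is the product of the eigenvalues of $\bar A_t$ relative to $A_t$ on the subspace. These are all at least 1, so by interlacing their product does not increase either. This proves the claim.

Each of these eigenvalues is at most their product. Hence $\bar A_t\preceq\|u\|_t^{-2}A_t$ as quadratic forms on $\bar V_t$. Together with (2.6), this gives

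$$\|w_t\|_{\bar A_{t-1},\bar V_{t-1}}\ge\|w_t\|_{t-1}\,\delta_t(u),$$

which implies (2.5).

**Step 4: A condition for every pair.** Identify the edge $\{i,j\}$, $i<j$, of the complete graph on $\{1,\dots,n\}$ with the unit vector $u=(e_i-e_j)/\sqrt2$. The condition is

$$h(u)\,\|u\|_s\le2^{-L}\qquad\text{for every edge }u.\tag{2.7}$$

*A circuit as in the definition of $S_{\rm gap}(n,b)$ satisfies (2.7) for the full chain, with $\kappa=1152$ and $L=b-6$.*

Suppose that an edge $u$ violates this condition. Then $b>6$. Let $p$ be the point with $p_i=p_j=3/4$ and all other coordinates $1/4$. Play the game on the chain $\bar V_t=u^\perp$ against the opponent who names

$$\theta'_t=16\big(\theta_t(\gamma_1,\dots,\gamma_{t-1})-w_t\cdot p\big),\qquad\text{where }\gamma_k=[w_k\cdot X_k\ge\theta'_k].$$

The point $x=p+X_s/16$ has pattern $(\gamma_1,\dots,\gamma_s)$ and satisfies $x_i=x_j$. Put $\eta=h(u)/64$. By (2.4) and (2.5), $\mathbb E\,d_t(x)^{-2}\le a_t/\eta^2$.

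Choose $v$ with $|v|_{A_s}=1$ and $u\cdot v=\|u\|_s$. Then

$$\mathbb E\sum_t\frac{\eta^2(w_t\cdot v)^2}{d_t(x)^2}\le\sum_ta_t(w_t\cdot v)^2=1-|v|^2<1.$$

For some outcome, therefore, $x+\eta v$ and $x-\eta v$ have the same pattern. Both points are within $1/8$ of $p$ in every coordinate. Their $i$th and $j$th coordinates differ by $\pm\sqrt2\,\eta\|u\|_s$, which exceeds $2^{-b}$ in absolute value. So the circuit is correct on both points, although their winners differ. This contradicts step 1.

**Step 5: The order of growth.** Assume (2.7), for any chain and any $\kappa$. Give each edge $u$ a *color* $t$ with $\delta_t(u)=h(u)$. If $u$ and $u'$ have the same color $t$ and $\|u\|_s\ge\|u'\|_s$, then

$$\min_c\|u'-cu\|_s^2\le2^{1-L}.\tag{2.8}$$

If $\|u'\|_s^2\le2^{1-L}$, take $c=0$. Otherwise measure angles in the geometry of $\|\cdot\|_s$. By (2.7), each of the two edges makes an angle with the line through $w_t$ whose sine is at most $2^{-L}/\|u'\|_s^2$. The sine of the angle between the edges is at most twice this. The left side of (2.8) is $\|u'\|_s^2$ times the square of that sine, so (2.8) follows.

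*For the full chain and every integer $R\ge2$, condition (2.7) implies*

$$s\log(1+\kappa)\ge\big(n-R\sqrt s\,\big)\Big(\big(1-\tfrac1R\big)(L-1)-1\Big),\tag{2.9}$$

*provided that both factors on the right are positive.*

We grow a forest, starting with no edges. While it has $m>R\sqrt s$ components, choose one vertex from each. Among the edges joining the chosen vertices, some color occurs at least $\binom m2/s>\binom R2$ times. A graph whose spanning forests have $r$ edges has at most $\binom{r+1}2$ edges. Hence these edges of one color contain a forest with at least $R$ edges, which we add as one batch.

The final forest has $f\ge n-R\sqrt s$ edges in at most $f/R$ batches. Consider their Gram determinant in the geometry of $\|\cdot\|_s$. List the longest edge of each batch first. By (2.8), the determinant is at most $2^{-(L-1)(1-1/R)f}$.

On the other hand, their Euclidean Gram determinant is at least $2^{-f}$, because independent integer vectors have Gram determinant at least 1. All eigenvalues of $A_s^{-1}$ are at most 1, so every compression of $A_s^{-1}$ has determinant at least $\det A_s^{-1}$. The Gram determinant in $\|\cdot\|_s$ is therefore at least $2^{-f}(1+\kappa)^{-s}$. Comparing the two bounds proves (2.9).

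Now let $b\ge50$, and use step 4 with $R=2$. Either $s>n^2/16$, or

$$s\ge\frac{n(b-9)}{4\log1153}\ge\frac{n(b-9)}{41}\ge\frac{nb}{50}.$$

For $b<50$, the $n$ distinct output gates already give the required bound. This proves the first assertion of the theorem.

**Step 6: The exact value.** Consider again an arbitrary chain. Let $\xi_1,\dots,\xi_n\in[0,1]$ be the eigenvalues of $\Sigma_{A_s,V_s}$. For $0\le m\le L$, define

$$F(m)=\sum_{i=1}^n\max\big\{0,\ \min\{L,\log(1/\xi_i)\}-m\big\},$$

$$\Delta_t(m)=\log\big(1+a_t\|w_t\|^2_{A_{t-1}+2^mI,\,V_{t-1}}\big)\le\log(1+\kappa),$$

where $\log(1/0)=\infty$. Informally, $F(m)$ is the precision acquired beyond level $m$, and $\Delta_t(m)$ is the contribution of gate $t$. We will need

$$F(m)\le n+\sum_t\Delta_t(m)\qquad(0\le m\le L).\tag{2.10}$$

For the full chain this always holds, since (2.1) gives

$$F(m)\le\log\det(I+2^{-m}A_s)=n\log(1+2^{-m})+\sum_t\Delta_t(m).$$

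*There is a constant $K_0$, depending only on $\kappa$, such that (2.7) and (2.10) together imply:*

*(i) If $L\ge K_0\log n$, then $s\ge n\min\{n,L\}/K_0$.*

*(ii) If $L\ge K_0n$, then $s\ge\binom n2$.*

Call two distinct edges of the same color a *collision*. Choose a maximal family of collisions whose vertex sets are pairwise disjoint. Let $k$ be its size, so that $k\le n/3$. The edges avoiding these at most $4k$ vertices have distinct colors. Hence

$$\text{at least }\binom n2-4kn\text{ edges have pairwise distinct colors.}\tag{2.11}$$

By (2.8), each chosen collision yields a vector $y=u'-cu$ with $\|y\|_s^2\le2^{1-L}$. Also $|y|^2\ge3/4$, since $|u\cdot u'|\le1/2$. These $k$ vectors have disjoint supports. By the Cauchy–Schwarz inequality, every $y$ in their span satisfies

$$\|y\|_s^2\le\tfrac83k\,2^{-L}|y|^2\le n2^{-L}|y|^2.$$

So at least $k$ of the $\xi_i$ are at most $n2^{-L}$, and

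$$F(m)\ge k(L-\log n-m).\tag{2.12}$$

If $k\le n/24$, then (2.11) gives $s\ge n^2/6$. Otherwise (2.10) and (2.12) with $m=0$ give $s\log(1+\kappa)\ge n(L-\log n)/24-n$. This proves (i).

For (ii), suppose that $s<\binom n2$. Then $k\ge1$. Put $\lambda=4\log n$. For $0\le\ell\le L$, call an edge *$\ell$-short* if $\|u\|_s^2\le2^{-\ell}$, and *$\ell$-long* otherwise. Let $r(\ell)$ be the number of edges in a spanning forest of the $\ell$-short edges. There are at most $r(\ell)^2$ short edges.

Expand a Euclidean unit vector $y$ in the span of this forest in terms of its edges. Each coefficient is $\pm\sqrt2$ times a sum of coordinates of $y$, so it has absolute value at most $\sqrt{2n}$. Hence $\|y\|_s^2\le2n^32^{-\ell}\le2^{\lambda-\ell}$, and

$$F(m)\ge r(\ell)(\ell-\lambda-m).\tag{2.13}$$

Now let $m=\ell+\lambda\le L/2$, and let $t$ be the color of an $\ell$-long edge $u$. We show that gate $t$ contributes almost nothing to (2.10). By (2.7), some multiple $w$ of $w_t$ satisfies

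$$\|u-w\|_{t-1}\le2^{\ell/2-L}\le2^{-m/2}.$$

The triangle inequality gives

$$\|w\|_{t-1}\ge\tfrac12\,2^{-\ell/2},\qquad\|w\|_{A_{t-1}+2^mI,\,V_{t-1}}\le2\cdot2^{-m/2}.$$

Thus $\Delta_t(m)\le\log(1+16\kappa/n^4)$.

By (2.11), fewer than $4kn+r(\ell)^2$ indices fail to be the color of an $\ell$-long edge. Since $k\ge1$, inequality (2.10) yields

$$F(\ell+\lambda)\le c\,\big(kn+r(\ell)^2\big),$$

where $c$ depends only on $\kappa$. For large $K_0$, (2.12) gives $F(\ell+\lambda)\ge2ckn$. Therefore

$$0<F(\ell+\lambda)\le2c\,r(\ell)^2\qquad\text{whenever }\ell+\lambda\le L/2.\tag{2.14}$$

Set $\ell_0=0$ and $\ell_{j+1}=\ell_j+2\lambda+4c\,r(\ell_j)$. Apply (2.13) with $\ell=\ell_{j+1}$ and $m=\ell_j+\lambda$, and compare with (2.14). This gives $r(\ell_{j+1})\le r(\ell_j)/2$. By induction, for $j\le\lceil\log n\rceil$,

$$r(\ell_j)<n2^{-j},\qquad\ell_j\le8cn+2\lambda j.$$

For large $K_0$, all these levels satisfy $\ell_j+\lambda\le L/2$, as the induction requires. At $j=\lceil\log n\rceil$ we obtain $r(\ell_j)=0$, contrary to (2.14). This proves (ii).

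By step 4 and (ii), $b\ge Kn$ implies $s\ge\binom n2$ for a suitable absolute constant $K$. The discarded gate brings the size to at least $\binom n2+1$. ∎

**Proof of Corollary 1.** As in Maass (2000), make one copy of each gate for each time step. Apply theorem 1 to the resulting feedforward circuit of size $mT$. ∎

## 3 Random Inputs, and Half a Gate per Input and Bit

The proof of theorem 1 finds two inputs that a small circuit confuses. We now show that the confused inputs fill a set of substantial volume. The argument also allows any $\kappa>3$ in place of 1152, which is enough to determine the leading constant. At intermediate resolution, bisection turns out to use twice as many gates as necessary.

**Theorem 2.** *There is an absolute constant $K$ such that $S_{\rm avg}(n,b)=\Theta(n\min\{n,b\})$ for $b\ge K\log n$, and $S_{\rm avg}(n,b)=\binom n2+1$ for $b\ge Kn$.*

*If $n\to\infty$, $b/\log n\to\infty$, and $b/n\to0$, then*

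$$S_{\rm gap}(n,b)=\big(\tfrac12+o(1)\big)nb\qquad\text{and}\qquad S_{\rm avg}(n,b)=\big(\tfrac12+o(1)\big)nb.$$

**Remark 3.** For $\kappa=3$ and the full chain, each update in section 2 halves the volume of the ellipsoid. This corresponds to the one bit that a gate outputs. The proof compares each gate with a noisy linear measurement that carries slightly more than one bit. Such measurements shrink a Gaussian estimation error as in the feedback scheme of Schalkwijk and Kailath (1966).

**Proof of Theorem 2.** We use the basic properties of differential entropy $\mathcal H$ and mutual information $\mathcal I$ (Cover & Thomas, 2006). We also use the following fact. A nonzero linear function of a uniform point in a convex body has a log-concave density, and a log-concave density on $\mathbb R$ with standard deviation $\rho$ is bounded by $1/\rho$ (Lovász & Vempala, 2007, section 5).

**Step 1: Slack at a random point.** Consider gates $g_1,\dots,g_s$ on $\mathbb R^\nu$ of the form in section 2, with nonzero weight vectors. Let $a_t$ and $A_t$ be defined by the full chain.

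*For each $\kappa>3$ there are $\alpha,c_1>0$, depending only on $\kappa$, such that the following holds. If $X$ is uniform on a box whose sides all have length at least $\beta$, then for every $\eta>0$,*

$$\Pr\big(\sqrt{a_t}\,d_t(X)\le\eta\text{ for some }t\big)\le c_1\nu\,(\eta/\beta)^\alpha.\tag{3.1}$$

Write $M_t=(g_1(X),\dots,g_t(X))$. Given a value of $M_{t-1}$ that has positive probability, $X$ is uniform on a convex set. Let $\rho_t>0$ be the conditional standard deviation of $\sqrt{a_t}\,w_t\cdot X$. It is a function of $M_{t-1}$.

For $\tau>0$, introduce the observations

$$Y_0=X+\tau Z_0,\qquad Y_t=\sqrt{a_t}\,w_t\cdot X+\tau Z_t\quad(1\le t\le s).$$

Here $Z_0\in\mathbb R^\nu$ and $Z_1,\dots,Z_s\in\mathbb R$ are standard Gaussian, independent of each other and of $X$. The least squares estimate

$$\hat X_t=A_t^{-1}\Big(Y_0+\sum_{k=1}^t\sqrt{a_k}\,w_kY_k\Big)$$

has an error that is centered Gaussian with covariance $\tau^2A_t^{-1}$ and independent of $X$. Put $\chi=\frac12\log(1+\kappa)>1$. Since $\mathcal H(X\mid Y_0,\dots,Y_s)\le\mathcal H(\hat X_s-X)$,

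$$\mathcal I(X;Y_0,\dots,Y_s)\ge\mathcal H(X)-\mathcal H(\tau Z_0)+s\chi.\tag{3.2}$$

For an upper bound, reveal the gate outputs as well, in the order $Y_0,Y_1,g_1,Y_2,g_2,\dots$, and apply the chain rule. The first term is $\mathcal H(Y_0)-\mathcal H(\tau Z_0)$. To bound the terms for $Y_t$ and $g_t$, condition on a value of $M_{t-1}$.

The variable $Y_t-\sqrt{a_t}\,w_t\cdot\hat X_{t-1}$ is Gaussian with variance $(1+\kappa)\tau^2$. It is independent of $X$, and hence of $M_{t-1}$. So $Y_t$ contributes at most $\chi$. Its conditional variance is $\rho_t^2+\tau^2$, so it also contributes at most $\frac12\log(1+\rho_t^2/\tau^2)$.

By the density bound, comparing $Y_t$ with the scaled threshold predicts $g_t$ with error probability at most $\tau/\rho_t$. The binary entropy of a probability $q$ is at most $2\sqrt q$. Hence $g_t$ contributes at most $\min\{1,2\sqrt{\tau/\rho_t}\}$.

Together the two contribute at most $\chi+\phi(\rho_t/\tau)$, where

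$$\phi(y)=\min\{0,\tfrac12\log(1+y^2)-\chi\}+\min\{1,2y^{-1/2}\}.$$

Comparison with (3.2) gives the first inequality in

$$-\sum_t\mathbb E\,\phi(\rho_t/\tau)\le\mathcal H(Y_0)-\mathcal H(X)\le\nu\,\psi(\tau/\beta),\tag{3.3}$$

where $\psi(y)=\log(1+2y)+2\min\{1,y\}$.

For the second inequality, consider a coordinate of $X$ that is uniform on an interval $J$ of length $l\ge\beta$. The corresponding coordinate of $Y_0$ has expected distance at most $\tau\min\{1,\tau/l\}$ from $J$. Its entropy is at most its cross-entropy with the density $e^{-\operatorname{dist}(y,J)/\tau}/(l+2\tau)$, and hence at most $\log l+\psi(\tau/l)$. Summing over coordinates proves (3.3).

The function $\phi$ is continuous, tends to $1-\chi<0$ at zero, and is $O(y^{-1/2})$ at infinity. Therefore $\int_0^\infty\phi(y)y^{\alpha-1}dy\to-\infty$ as $\alpha\downarrow0$. Fix $\alpha\in(0,1/2)$ for which this integral is at most $-1$.

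Multiply (3.3) by $\tau^{-\alpha-1}$ and integrate over $\tau>0$. The expectations are finite sums, and all integrals converge absolutely. We obtain

$$\sum_t\mathbb E\rho_t^{-\alpha}\le\nu\beta^{-\alpha}\int_0^\infty\psi(y)y^{-\alpha-1}dy.$$

Given $M_{t-1}$, the event $\sqrt{a_t}\,d_t(X)\le\eta$ has probability at most $\min\{1,2\eta/\rho_t\}\le(2\eta/\rho_t)^\alpha$. Summing over $t$ proves (3.1).

**Step 2: The lower bounds.** Take a circuit with error probability at most $2^{-b}$. It is correct for at least two different winners, so $s\ge1$. Fix $\kappa>3$ and use the full chain. Let $u=(e_i-e_j)/\sqrt2$ be an edge with $h(u)>0$.

Put $\beta=1/(12n)$ and consider

$$Q=\{x:\ x_i=x_j\in[1-2\beta,1-\beta],\ \ x_k\in[\beta,1-5\beta]\text{ for }k\ne i,j\}.$$

This is a box in $u^\perp$ with sides of length at least $\beta$ and $(n-1)$-dimensional volume at least $\beta/2$. The gates restricted to $u^\perp$ have nonzero weight vectors, and their coefficients are the $\bar a_t$ of section 2.

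Choose $\eta=n^{-c_2}$, where $c_2$ depends only on $\kappa$, so that $\eta\le\beta$ and the bound in (3.1) is at most $1/2$. By (2.5), there is a set $G\subseteq Q$ of volume at least $\beta/4$ on which

$$d_t(x)>\eta h(u)/\sqrt{a_t}\qquad\text{for all }t.$$

Choose $v$ with $|v|_{A_s}=1$ and $u\cdot v=\|u\|_s$. Then $|v|\le1$ and $|w_t\cdot v|\le1/\sqrt{a_t}$. For $x\in G$ and $0<y\le\eta h(u)$, the two points $x\pm yv$ lie in the unit cube, have the same pattern, and have different winners. The circuit errs on at least one of them.

The map $(x,y)\mapsto x+yv$ is injective on $u^\perp\times\mathbb R$ and has Jacobian $\|u\|_s$. Consequently,

$$2^{-b}\ge\tfrac14\beta\eta\,h(u)\|u\|_s.$$

This is trivial if $h(u)=0$. Thus (2.7) holds with $L=b-O(\log n)$, where the implied constant depends only on $\kappa$.

With $\kappa=4$, assertions (i) and (ii) of section 2 give the lower bounds in the first part of the theorem. The matching upper bounds follow from (1.1) and theorem 1.

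Under the hypotheses of the second part we may assume $s\le nb=o(n^2)$. For fixed $\kappa$ and $R$, inequality (2.9) gives

$$s\ge(1-o(1))\,\frac{1-1/R}{\log(1+\kappa)}\,nb.$$

Letting $\kappa\downarrow3$ and $R\to\infty$ proves $S_{\rm avg}(n,b)\ge(\frac12-o(1))nb$. By (1.1), the same bound holds for $S_{\rm gap}(n,b)$.

**Step 3: A matching circuit.** The winner and the runner-up agree on all digits before the one that separates them, so each can supply half of those digits. Sharing this work among competitors is an idea from the communication complexity of auctions (see Babaioff, Blumrosen, & Schapira, 2013). Here it must be done with a fixed order of gates and fixed weights.

Choose an even $D\to\infty$ with $D^2=o(b)$. Put $r=\lceil(b+1)/D\rceil$ and $B=2^r$. Regard $y_i=\lfloor(B^D-1)x_i\rfloor$ as a number with $D$ digits in base $B$. If the winner leads by at least $2^{-b}$, its value $y^*$ is strictly larger than the runner-up's value $y'$.

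The circuit maintains a $D$-digit number $P$, initially 0. A *visit* to a group of inputs does the following. Let $y$ be the largest $y_i$ in the group. If $y\le P$, nothing changes. Otherwise let $e$ be the first position where $y$ and $P$ differ, and replace $P$ by the first $e$ digits of $y$ followed by zeros.

Identify the inputs with distinct points of the plane $\mathbb F_p^2$, where $p$ is a prime with $\sqrt n\le p=O(\sqrt n)$. Make $D/2+2$ passes. Each pass uses a new slope and visits every line of that slope that contains an input. There are enough slopes, since $D=o(\sqrt n)$. Any two inputs share a group in at most one pass.

The number $P$ never decreases and never exceeds $y^*$. So the number $a$ of leading digits that it shares with $y^*$ never decreases. Let $e^*$ be the first position where $y^*$ and $y'$ differ. A visit to the winner's group increases $a$ if $a<D$. A visit to a group containing the runner-up but not the winner increases $a$ if $a<e^*-1$.

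The first $D/2+1$ passes include at least $D$ visits of these two kinds, so they achieve $a\ge e^*-1$. The last pass achieves $a\ge e^*$. Then $y'<P\le y^*$, and the outputs $[y_i\ge P]$ are correct.

It remains to count gates. We keep each bit of $P$ as an affine function of earlier gate outputs. If an integer $q$ is given in this form, then $[y_i\ge q]=[(B^D-1)x_i\ge q]$ is a single gate. For a group of $m$ inputs, the test $[y\ge q]$ therefore costs $m+1$ gates. A visit has three stages.

1. For $e=1,\dots,D$, compute $T_e=[y\ge P^{(e)}+B^{D-e}]$, where $P^{(e)}$ is $P$ with all digits after the $e$th set to zero. Put $T_0=0$. Then $E_e=T_e-T_{e-1}$ indicates the position to be updated, and all $E_e$ vanish if $y\le P$.
2. Clear the bits of every digit $e$ with $T_e=1$. This takes $rD$ gates.
3. For $l=1,\dots,r$, use the current value of $P$ to test whether $y\ge P+\sum_eE_eB^{D-e}2^{r-l}$. For each $e$, compute the conjunction of the answer with $E_e$, and add it to the $l$th most significant bit of digit $e$.

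A visit thus costs at most $(D+r)(m+1)+2rD$ gates. The whole circuit has size at most

$$\big(\tfrac D2+2\big)\big((D+r)(n+p)+2rDp\big)+n=\big(\tfrac12+o(1)\big)nb.$$

This is the upper bound for $S_{\rm gap}$, and (1.1) transfers it to $S_{\rm avg}$. ∎

## 4 The Quadratic Lower Bound Holds on a Finite Grid

Integer inputs give a circuit additional possibilities. One weighted sum can encode all inputs, and a region in which the circuit errs may contain no integer point. Nevertheless, the order of growth and the exact value remain the same in the following ranges.

**Theorem 3.** *There is an absolute constant $K$ such that $S_{\rm int}(n,b)=\Theta(n\min\{n,b\})$ for $b\ge K\log n$, and $S_{\rm int}(n,b)=\binom n2+1$ for $b\ge Kn$.*

**Remark 4.** In particular, $\binom n2+1$ gates are already needed on a fixed finite set of integer vectors with $O(n)$ bits per coordinate. This supplies a finite version of the lower bound, which remark 1 of Maass (2000) leaves out. By (1.1) and the bisection circuit, $o(n)$ bits would not suffice.

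**Proof of Theorem 3.** The upper bounds follow from (1.1). For the lower bounds, we confine the walk to subspaces in which the grid is still much finer than the ellipsoid. The rule for choosing them comes from the canonical filtration of a lattice (Grayson, 1984), and the rounding procedure is that of Babai (1986).

Put $N=2^b$, and rescale the inputs to lie in $\Lambda\cap[0,1]^n$, where $\Lambda=N^{-1}\mathbb Z^n$. We may assume $s\le n^2$. Set

$$\kappa=1152,\qquad L=b/2,\qquad\mu=2^{-L-13}n^{-4}.$$

For $b\ge52+16\log n$ we have $2\log(N\mu)\ge L$. By assertions (i) and (ii) of section 2, it suffices to construct a chain that satisfies (2.7) and (2.10).

**Step 1: The chain.** Call a subspace *rational* if it is spanned by vectors of $\Lambda$. For a rational subspace $V$, let $\Phi(A,V)$ be the covolume of $\Lambda\cap V$ in the norm $|\cdot|_A$, divided by $\mu^{\dim V}$. Thus

$$\Phi(A,V)^2=\Gamma(V)\,(N\mu)^{-2\dim V}\det\nolimits_VA,\tag{4.1}$$

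where $\Gamma(V)$ is the Gram determinant of a basis of $\mathbb Z^n\cap V$. It is a positive integer, and it equals 1 for $V=\mathbb R^n$ and $V=\{0\}$.

Put $V_0=\mathbb R^n$. Once $A_t$ is defined, choose a rational subspace $V_t\subseteq V_{t-1}$ that minimizes $\Phi(A_t,V_t)$. The minimum exists because only finitely many sublattices have covolume below a given bound.

*Every point of $V_t$ is within distance $n\mu$ of $\Lambda\cap V_t$ in the norm $|\cdot|_{A_t}$.*

For $t=0$ this follows from $N\mu\ge1$. For $t\ge1$, measure lengths and orthogonality by $A_t$. Let $W$ be a rational subspace of codimension $j\ge1$ in $V_t$. By minimality, the projection of $\Lambda\cap V_t$ orthogonal to $W$ has covolume at most $\mu^j$. Minkowski's first theorem says that such a lattice has a nonzero vector of length at most $\sqrt j\,\mu$.

Applying this repeatedly, starting from $W=\{0\}$, gives lattice vectors that span $V_t$ and have Gram–Schmidt lengths at most $\sqrt n\,\mu$. Rounding successively from the last of them to the first leaves an error of at most $n\mu/2$.

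**Step 2: Verification of (2.10).** Up to a factor independent of $A$, the ratio $\Phi(A,V_{t-1})/\Phi(A,V_t)$ is the covolume of the quotient lattice in the quotient norm. It is therefore increasing in $A$. It is at least 1 for $A=A_t$, and hence also for $A=A_t+2^mI$. By (2.1),

$$\Phi(A_t+2^mI,V_t)^2\le2^{\Delta_t(m)}\,\Phi(A_{t-1}+2^mI,V_{t-1})^2.$$

Multiply these inequalities over $t$ and use (4.1). With $d=\dim V_s$, the result is

$$\log\det\nolimits_{V_s}(I+2^{-m}A_s)+(n-d)\big(2\log(N\mu)-m\big)\le n\log(1+2^{-m})+\sum_t\Delta_t(m).$$

The first term on the left bounds the contribution of the $d$ nonzero eigenvalues $\xi_i$ to $F(m)$. The second bounds that of the $n-d$ zero eigenvalues, each of which contributes $L-m$. This proves (2.10).

**Step 3: Verification of (2.7).** Suppose that an edge $u=(e_i-e_j)/\sqrt2$ has $h(u)\|u\|_s>2^{-L}$. Put $\eta=h(u)/(128n)$. By the choice of $\mu$,

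$$35n^3\mu<\eta\|u\|_s\le\eta.\tag{4.2}$$

Let $p\in\Lambda$ have $p_i=p_j=3/4$ and all other coordinates $1/4$. Play the game of section 2 on the chain $V_t\cap u^\perp$. After move $t$, choose by a fixed rule a correction $\zeta_t\in V_{t-1}$ such that

$$(X_t-X_{t-1})/16+\zeta_t\in\Lambda,\qquad|\zeta_t|_{A_{t-1}}\le n\mu.$$

Step 1 makes this possible. Since $\zeta_t\in V_{t-1}$, we also have $|\zeta_t|_{A_t}\le\sqrt{1+\kappa}\,n\mu\le34n\mu$.

With $\gamma_k=[w_k\cdot X_k\ge\theta'_k]$, the opponent names

$$\theta'_t=16\Big(\theta_t(\gamma_1,\dots,\gamma_{t-1})-w_t\cdot\Big(p+\sum_{k<t}\zeta_k\Big)\Big).$$

By (2.4), the sum of $|w_t\cdot X_s-\theta'_t|^{-2}/(16\bar a_t)$ over active $t$ has expectation at most $n^2$. Fix an outcome for which this sum is at most $n^2$. By (2.5),

$$\tfrac1{16}|w_t\cdot X_s-\theta'_t|\ge2\eta/\sqrt{a_t}\qquad\text{for all active }t.\tag{4.3}$$

Choose $v\in V_s$ with $|v|_{A_s}=1$ and $u\cdot v=\|u\|_s$. Choose $v'\in\Lambda\cap V_s$ with $|v'-\eta v|_{A_s}\le n\mu$. The points

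$$q_\pm=p+X_s/16+\sum_{k=1}^s\zeta_k\pm v'$$

belong to $\Lambda$. For every $t$ we have

$$\Big|\sum_{k\ge t}\zeta_k\pm(v'-\eta v)\Big|_{A_t}\le35n^3\mu\tag{4.4}$$

and

$$w_t\cdot q_\pm-\theta_t(\gamma_1,\dots,\gamma_{t-1})=\tfrac1{16}(w_t\cdot X_s-\theta'_t)+w_t\cdot\Big(\sum_{k\ge t}\zeta_k\pm v'\Big).$$

If $t$ is active, then (4.2) and (4.4) show that the last term is smaller than $2\eta/\sqrt{a_t}$ in absolute value. By (4.3), it does not change the sign. If $t$ is inactive, then $w_t\perp V_{t-1}$, so the last term vanishes and $w_t\cdot X_s=w_t\cdot X_t$. It follows by induction that $q_+$ and $q_-$ both have pattern $(\gamma_1,\dots,\gamma_s)$.

Both points are within $1/16+2\eta<1/8$ of $p$ in every coordinate. Since $u\cdot p=u\cdot X_s=0$, inequalities (4.2) and (4.4) give $u\cdot q_+>0>u\cdot q_-$. Thus $q_+$ and $q_-$ are grid points in the unit cube with winners $i$ and $j$ and the same pattern. This contradiction proves (2.7). ∎

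## 5 Conclusions

For threshold circuits with inputs in $[0,1]$, winner-take-all costs $\Theta(n)$ gates per bit of resolution, up to $\Theta(n)$ bits. From a constant multiple of $n$ bits on, comparing all pairs is exactly optimal. Once $b$ exceeds a constant multiple of $\log n$, neither statement changes if the circuit may err with probability $2^{-b}$ or is tested only on an integer grid. The superlinear cost found by Maass is therefore not an effect of infinite precision: it appears whenever the required lead tends to zero as $n$ grows.

The lower bounds use only that the weights on the circuit inputs are fixed. They allow each threshold to be an arbitrary function of all earlier gate outputs. They do rely on each input being carried by one wire, and they make no claim about inputs given in binary.

We have not determined the leading constant of $S_{\rm gap}$ for $b=O(\log n)$ or in the transition where $b$ is proportional to $n$. The order of $S_{\rm avg}$ and $S_{\rm int}$ for $b<K\log n$ also remains open, as does the leading constant of $S_{\rm int}$ at intermediate resolution.

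## References

Babai, L. (1986). On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica, 6*, 1–13.

Babaioff, M., Blumrosen, L., & Schapira, M. (2013). The communication burden of payment determination. *Games and Economic Behavior, 77*, 153–167.

Cover, T. M., & Thomas, J. A. (2006). *Elements of information theory* (2nd ed.). Hoboken, NJ: Wiley.

Grayson, D. R. (1984). Reduction theory using semistability. *Commentarii Mathematici Helvetici, 59*, 600–634.

Grigorieva, E., Herings, P. J.-J., Müller, R., & Vermeulen, D. (2006). The communication complexity of private value single-item auctions. *Operations Research Letters, 34*, 491–498.

Khalife, S., Cheng, H., & Basu, A. (2024). Neural networks with linear threshold activations: Structure and algorithms. *Mathematical Programming, 206*. arXiv:2111.08117.

Kong, I., Chen, J., Langer, S., & Schmidt-Hieber, J. (2025). *On the expressivity of deep Heaviside networks*. arXiv:2505.00110.

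Lazzaro, J., Ryckebusch, S., Mahowald, M. A., & Mead, C. A. (1989). Winner-take-all networks of $O(n)$ complexity. In D. Touretzky (Ed.), *Advances in neural information processing systems, 1* (pp. 703–711). San Mateo, CA: Morgan Kaufmann.

Lovász, L., & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms, 30*, 307–358.

Lovett, S., & Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing, 44*, 1573–1582.

Maass, W. (2000). On the computational power of winner-take-all. *Neural Computation, 12*, 2519–2535.

Safran, I. (2026). *A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory*. arXiv:2601.01417.

Safran, I., Reichman, D., & Valiant, P. (2023). *How many neurons does it take to approximate the maximum?* arXiv:2307.09212.

Schalkwijk, J. P. M., & Kailath, T. (1966). A coding scheme for additive noise channels with feedback I: No bandwidth constraint. *IEEE Transactions on Information Theory, 12*, 172–182.

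Vaidya, P. M. (1996). A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming, 73*, 291–341.
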